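# The minimax regret of learning a Pareto front: concave vector bandits under distributional shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of learning an entire Pareto front from bandit feedback. The arms form a convex body in $\mathbb R^D$, and the mean reward in $\mathbb R^M$ is concave with respect to a polyhedral preference cone. Without contexts, the regret is
$$T^{(q+1)/(q+3)},\qquad q=\min\{D,M\}.$$
So the front is polynomially harder than any single scalarization once $q\ge2$, but objectives beyond the $D$-th do not change the exponent. For $M>D$, finding the Pareto-optimal arms is polynomially easier than estimating the front itself. With contexts, we characterize the minimax regret for every source and target distribution, and one policy attains it without knowing the distributions or the time of the shift.

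## 1 Introduction

### 1.1 Background and Motivation

A dose-finding trial records several outcomes per patient, and it is rarely known in advance how they should be weighed. The trial should therefore deliver a range of doses that contains every efficient trade-off and no clearly inferior one. Shukla and Kumar (2025) proposed to measure regret in such problems by a distance between Pareto fronts, under a preference cone and a changing patient population. Their motivating example has a continuous dose, while their analysis concerns finitely many arms.

With continuous doses, the natural tractable model has concave rewards. Any one weighted sum of the outcomes can then be optimized with regret $\tilde O(\sqrt T)$ (Agarwal et al., 2013). We ask how much more the whole front costs.

**Example 1.** A trial combines two drugs. Efficacy has diminishing returns in the doses, and each toxicity score is convex. With efficacy and one toxicity score, the optimal regret turns out to be $T^{3/5}$. With nine toxicity scores it is still $T^{3/5}$. Adding a third drug to the latter trial raises it to $T^{2/3}$.

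### 1.2 Contributions

Our results bear on three lines of work.

1. **Learning with vector rewards.** The usual Pareto regret charges only for dominated arms (Drugan and Nowé, 2013; Turğay et al., 2018; Guan and Xu, 2026). For concave rewards it is $\tilde O(\sqrt T)$, because optimizing one objective suffices. Criteria that also require covering the front have mainly been studied for finitely many arms (Auer et al., 2016; Ararat and Tekin, 2023). To our knowledge, Theorem 1 gives the first minimax rate for covering the front in bandit convex optimization.

2. **Convex vector optimization.** Noiseless methods approximate a convex front to accuracy $\epsilon$ in $O(\epsilon^{-(M-1)/2})$ iterations (Kamenev, 1992; Ararat et al., 2023). We show that $O(\epsilon^{-(q-1)/2})$ inexact weighted-sum solutions suffice to find the efficient arms. Ward (1989) proved that the *exact* efficient sets of subproblems with $D$ objectives determine the full efficient set; see also Malivert and Boissard (1994). Efficient sets are unstable under perturbation, so that result does not apply to noisy data. Lemma 2 is a stable version of it.

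3. **Distribution shift.** Suk and Kpotufe (2021) and Cai et al. (2024) give minimax rates over classes of shifts, for finitely many arms and scalar rewards. Akhavan et al. (2024) give the worst-case rate for scalar convex contextual bandits. Our bounds match for each individual pair of distributions. They yield sharp rates under the dissimilarity measure of Pathak et al. (2022).

Appendix B credits the tools that we borrow.

## 2 Formulation

**Notation.** Contexts lie in $\mathcal X=[0,1]^d$, and $B(x,h)$ is the closed $\ell_\infty$-ball. Arms lie in a compact convex set $\mathcal A\subset\mathbb R^D$ with nonempty interior. The Euclidean norm is $|\cdot|$, and $T\ge2$. Throughout,
$$q=\min\{D,M\},\qquad \kappa=2+\frac{q-1}{2}.$$

**Problem setup and cone order.** The preference cone
$$\mathcal C=\{y\in\mathbb R^M:\langle w_i,y\rangle\ge0,\ i\in[N]\}$$
is pointed and has nonempty interior. Fix $\mathbf e\in\operatorname{int}\mathcal C$ and scale the normals so that $\langle w_i,\mathbf e\rangle=1$. The weight set $W=\operatorname{conv}\{w_1,\dots,w_N\}$ has dimension $M-1$. For the mean reward $\mu(x,a)\in\mathbb R^M$, put $f_i(x,a)=\langle w_i,\mu(x,a)\rangle$. Larger values are preferred. For the orthant with $\mathbf e=(1,\dots,1)$, the $f_i$ are the coordinates of $\mu$.

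**Covariate shift model.** Contexts are drawn independently and in advance. We have $X_t\sim P_t$ for $t\le t_p$, and $X_t\sim Q$ for the remaining $\tau=T-t_p\ge1$ rounds. The $P_t$ may all differ, which allows multiple shifts. Their average is denoted by $P$. The dissimilarity measure of Pathak et al. (2022) is
$$\rho_h(P,Q)=\int\frac{dQ(x)}{P(B(x,h))}.$$

**Policies, rewards and noise.** After seeing $X_t$, the learner offers a compact *menu* $S_t\subseteq\mathcal A$ and pulls an arm $a_t\in S_t$. It observes $r_t=\mu(X_t,a_t)+\eta_t$. Each $\langle w_i,\eta_t\rangle$ is centered and $1$-sub-Gaussian, conditionally on all contexts, the learner's randomness, the past and $a_t$. By convexity, the same holds for $\langle w,\eta_t\rangle$ with $w\in W$.

### 2.1 Preference-based gaps, metric, and regret

**Definition 1 (Front loss).** For $Y,Y'\subset\mathbb R^M$, let
$$I(Y,Y')=\sup_{y'\in Y'}\inf_{y\in Y}\max_i\langle w_i,y'-y\rangle$$
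be the additive $\epsilon$-indicator (Zitzler et al., 2003). The gap of an arm and the loss of a menu are
$$\Delta_x(a)=\max_{b\in\mathcal A}\min_i\,[f_i(x,b)-f_i(x,a)],$$
$$\ell_x(S)=\max\Big\{\max_{a\in S}\Delta_x(a),\ I\big(\mu(x,S),\mu(x,\mathcal A)\big)\Big\}.$$

Thus $\ell_x(S)\le\epsilon$ means two things. No offered arm can be improved by more than $\epsilon$ in every objective. Every arm is matched in all objectives, up to $\epsilon$, by some offered arm.

**Regret.** Regret is counted after the shift:
$$\mathcal R(T)=\mathbb E\sum_{t=t_p+1}^T\ell_{X_t}(S_t).$$

**Remark 2.1.** The menu plays the role of the policy's support in Shukla and Kumar (2025). Their distance uses the gap in both directions, so as written it vanishes on a menu with a single Pareto arm. It also ignores arms dominated within the support. Definition 1 repairs both points.

They measure gaps on a logarithmic scale. For the orthant and means in $[c,1]$, this changes $\ell_x$ by a factor of at most $1/c$. Our hard instances for Theorem 1 have means in $[1/4,3/4]$, so the theorem holds on that scale as well when $c\le1/4$. We use none of their results.

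### 2.2 Regularity assumptions and problem class

**Assumption 1 (Concavity).** Each $f_i(x,\cdot):\mathcal A\to[0,1]$ is continuous and concave.

**Assumption 2 (Hölder continuity).** For a known $\beta\in(0,1]$, we have $|f_i(x,a)-f_i(x',a)|\le\|x-x'\|_\infty^\beta$.

Let $\Gamma$ be the class of mean rewards and noise laws described above. For given $t_p$, $(P_t)$ and $Q$, let $\mathcal R^*(T)=\inf_\pi\sup_\Gamma\mathcal R(T)$. The policies in this infimum may know $t_p$, $(P_t)$ and $Q$.

**Definition 2 (Resolution).** With $\nu=t_pP+\tau Q$, let
$$\omega(x)=\min\big\{\epsilon\in(0,1]:\ \nu\big(B(x,\epsilon^{1/\beta})\big)\ge\epsilon^{-\kappa}\big\}.$$
The minimum exists by right-continuity, and $\omega(x)\ge T^{-1/\kappa}$.

## 3 Proposed Policy

**Definition 3 (Tree partition).** Draw $U$ uniformly from $[0,1)^d$. For $h=1,\frac12,\frac14,\dots$, the bins of side $h$ are the cubes $U+h(z+[0,1)^d)$ with $z\in\mathbb Z^d$. The children of a bin are the $2^d$ bins of half its side that it contains.

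The policy only ever optimizes weights in $\Sigma=\bigcup_{V\in\mathcal V}V$, where
$$\mathcal V=\begin{cases}\{W\},&D\ge M,\\ \big\{\operatorname{conv}\{w_i:i\in\mathcal I\}:\ \mathcal I\subseteq[N],\ |\mathcal I|=D\big\},&D<M.\end{cases}$$
Every $V\in\mathcal V$ has dimension at most $q-1$. Let $L=D^2\operatorname{polylog}(TDN)\ge1$ be as in Lemma 3, and set
$$K=3(2q+3)^{q-1}|\mathcal V|,\qquad \epsilon_h=\min\{1,Lh^\beta\},$$
$$n_h=\lfloor h^{-2\beta}\rfloor,\qquad J_h=\lceil Kh^{-\beta(q-1)/2}\rceil.$$

> **Algorithm 1: Survey and enclose**
>
> Initially the leaves are the bins of side $1$, and each inherits the menu $\mathcal A$. In round $t$:
>
> 1. Find the leaf $\mathcal B\ni X_t$. Let $h$ be its side and $S_{\mathcal B}$ its inherited menu.
> 2. Let $a_t$ be the next arm in the schedule of $\mathcal B$. If the schedule is idle, take any $a_t\in S_{\mathcal B}$.
> 3. Offer $S_t=S_{\mathcal B}\cup\{a_t\}$ and pull $a_t$.
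> 4. If $\mathcal B$ has now handled $3n_hJ_h$ rounds, compute the menu (1) below. Replace $\mathcal B$ by its children, which inherit that menu.

### 3.1 Policy

**Bin exploration.** The schedule of a bin consists of $J_h$ blocks of $3n_h$ rounds. Each block answers one *query* $w\in W$ by a pair $(a,y)$. Here $a$ is nearly optimal for the weight $w$, and $y$ estimates its mean reward. The bin stores all answers $(a^j,y^j)$ and maintains
$$\psi(w)=\max_j\langle w,y^j\rangle.$$

The queries come from *surveying* each $V\in\mathcal V$ in turn, with $\epsilon=\epsilon_h$. Let $k=\dim V$. By John's theorem, choose affine coordinates in which $V\subset\mathbb R^k$ contains the unit ball and lies in the concentric ball of radius $k$. Query one arbitrary point of $V$. Then, for each $z\in\sqrt\epsilon\,\mathbb Z^k\cap[-k-2,k+2]^k$, do the following.

- Query the minimizer $v$ of $\psi(v)+\frac12|v-z|^2$ over $V$.
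- Call the query *productive* if its answer satisfies $\langle v,y\rangle>\psi(v)+4\epsilon$, with $\psi$ taken before the answer is stored.
- Repeat until a query is not productive.

Unused blocks are idle. If the blocks run out, the surveys stop.

**Arm selection.** Let $n=n_h$ and $H=1+\sqrt{8\log T}$. A query $w$ is answered as follows.

- Draw a delay uniformly from $\{0,\dots,n-1\}$. After that many idle rounds, run the scalar algorithm of Fact 1 (Appendix A) for $n$ rounds. Stay idle for the rest of the first $2n$ rounds.
- During the run, clip $\langle w,r_t\rangle$ to $[-H,H]$, obtaining $\tilde r_t$. Give the scalar algorithm a Bernoulli loss with parameter $\frac12-\tilde r_t/(4H)$.
- Let $a$ be the average of the $n$ arms of the run. Pull $a$ in the last $n$ rounds, and let $y$ be the average reward vector in those rounds.

**Menu construction.** For $w\in\Sigma$, let $F(w)=\operatorname{conv}\{a^j:\langle w,y^j\rangle=\psi(w)\}$. Define
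$$S^0=\bigcup_{w\in\Sigma}F(w),\qquad S=\{b\in\mathbb R^D:\text{ every closed ray from }b\text{ meets }S^0\}.\tag{1}$$
The set $S^0$ is a finite union of polytopes. Hence $S$ is compact and $S^0\subseteq S\subseteq\operatorname{conv}S^0\subseteq\mathcal A$.

**Other insights.** When $M>D$, the efficient arms can fill a $D$-dimensional region. The policy solves only a $(D-1)$-dimensional family of scalar problems. Their solutions enclose the region, and concavity certifies the enclosed arms without further sampling. The random delay prevents the costly rounds of many runs from falling just after the change point.

## 4 Regret Analysis

**Theorem 1 (Minimax regret under every shift).** Under Assumptions 1–2, for all $t_p$, $(P_t)$ and $Q$:

(a) On every instance in $\Gamma$, Algorithm 1 satisfies
$$\mathcal R(T)\le C\,d\,D^5N^2\operatorname{polylog}(TDN)\cdot\tau\int\omega\,dQ,$$
where $C$ depends only on $\beta$. The factor $N^2$ can be dropped if $D\ge M$.

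(b) There is $c>0$, depending only on $d$, $\mathcal A$, $\mathbf e$ and $w_1,\dots,w_N$, such that
$$\mathcal R^*(T)\ge\frac{c}{\log T}\cdot\tau\int\omega\,dQ.$$
This holds even if the learner may pull arms outside its menu at no cost.

**Discussion.** A loss of $\epsilon$ at $x$ takes about $\epsilon^{-\kappa}$ observations near $x$. These amount to $\epsilon^{-(q-1)/2}$ scalar problems with $\epsilon^{-2}$ observations each. The instances in (b) are smooth and strongly concave in the arm, with condition number at most $3$, so those extra assumptions would not improve the rate.

**Remark 4.1 (Dependence on problem parameters).** Without contexts, $Q$ is a point mass, $t_p=0$ and $\omega=T^{-1/\kappa}$. Hence
$$\mathcal R^*(T)=\tilde\Theta\big(T^{(q+1)/(q+3)}\big).$$
For comparison, the worst-case rate for Lipschitz rewards is $T^{(D+1)/(D+2)}$. For $M=1$, uniform $Q$ and no shift, we recover the rate $T^{(d+\beta)/(d+2\beta)}$ of Akhavan et al. (2024).

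### 4.1 Specialized source–target families

**Theorem 2 (Polynomial dissimilarity).** Let $\gamma,\gamma'\ge0$. Suppose that $\rho_h(P,Q)\le C_\gamma h^{-\gamma}$ and $\rho_h(Q,Q)\le C_\gamma h^{-\gamma'}$ for all $h\in(0,1]$. Then Algorithm 1 satisfies
$$\mathcal R(T)=\tilde O\Big(\tau\min\Big\{t_p^{-\frac{2\beta}{(q+3)\beta+2\gamma}},\ \tau^{-\frac{2\beta}{(q+3)\beta+2\gamma'}}\Big\}\Big).$$
If $\gamma'\in\{1,\dots,d\}$, $\gamma\ge\gamma'$ and $C_\gamma$ is large enough, there is one such pair $(P,Q)$ for which $\mathcal R^*(T)$ has this order, up to logarithms, for all $t_p$ and $\tau$.

**Discussion.** For $\beta=1$, each objective from the second to the $D$-th costs as much as half a context dimension. Multiple shifts enter only through the average $P$.

### 4.2 More objectives than dimensions

The last two results have no contexts, and $t_p=0$.

**Theorem 3 (Estimating the front is harder).** Let $M>D$. For every sampling rule and every estimate $\hat Y\subset\mathbb R^M$ based on $T$ pulls, some instance in $\Gamma$ has
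$$\mathbb E\max\{I(\hat Y,\mu(\mathcal A)),\,I(\mu(\mathcal A),\hat Y)\}\ge c\,T^{-2/(D+4)},$$
where $c>0$ does not depend on $T$.

**Theorem 4 (The number of objectives cannot enter logarithmically).** Let $D\ge2$, $\mathcal A=[0,1]^D$ and $M=\lceil T^{1/(D+1)}\rceil^{D-1}$. For the orthant with $\mathbf e=(1,\dots,1)$,
$$\mathcal R^*(T)\ge\tfrac1{256}\,T^{D/(D+1)}.$$

**Discussion.** For fixed $M>D$, the menus of Algorithm 1 have average loss $\tilde O(T^{-2/(D+3)})$. By Theorem 3, this is polynomially smaller than the minimax error of estimating the front. Since $D/(D+1)>(D+1)/(D+3)$, Theorem 4 shows that the factor $N^2$ in Theorem 1 cannot be replaced by a power of $\log N$.

## 5 Conclusion

For concave rewards, the regret exponent for learning a Pareto front is set by the smaller of the number of objectives and the arm dimension. Covariate shift acts only through the resolution $\omega$. We have not determined the best power of $N$, or the exponent for non-polyhedral cones when $D<M$.

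# Appendix

## A Preliminaries

**Fact 1 (Fokkema et al., 2024, Theorem 2).** Let $\mathcal A\subset\mathbb R^D$ be a convex body, $n\ge1$ and $\delta\in(0,1)$. There is an algorithm with the following guarantee. Let $\lambda:\mathcal A\to[0,1]$ be convex. Suppose that pulling $a_s$ reveals $\lambda(a_s)+\xi_s$, where conditionally $\mathbb E\xi_s=0$ and $\mathbb E\exp(\xi_s^2)\le2$. Then, with probability at least $1-\delta$,
$$\sum_{s=1}^n\big(\lambda(a_s)-\min\lambda\big)\le D^2\sqrt n\operatorname{polylog}(n,D,1/\delta).$$
We use it with $\delta=T^{-4}$.

**Fact 2 (Kakutani).** A set-valued map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Fact 3 (Assouad).** Let laws $\mathbb P_\sigma$ and nonnegative losses $\ell^\sigma$ be indexed by binary vectors $\sigma$ of length $J$. Write $\sigma^j$ for $\sigma$ with entry $j$ flipped. Suppose that $\ell^\sigma+\ell^{\sigma^j}\ge\alpha$ pointwise for all $\sigma,j$, and that $J^{-1}\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le\frac12$ for all $\sigma$. Then every decision rule has risk at least $\alpha/4$ on average over $\sigma$.

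Indeed, the risks at $\sigma$ and $\sigma^j$ sum to at least $\alpha(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j}))$. By the inequalities of Pinsker and Jensen, the average total variation is at most $\frac12$.

## B Related Work

1. **Polyhedral approximation.** The square-root packing argument in Lemma 1 goes back to Dudley (1974), and to Kamenev (1992) for adaptive schemes. We adapt it to inexact weighted-sum queries. The idea of recovering an efficient set from its boundary is due to Ward (1989).

2. **Contexts.** Running a non-contextual algorithm in each bin is standard; see Akhavan et al. (2024) and their references. Randomly shifted dyadic partitions appear in Arora (1998). The resolution $\omega$ is an analogue of the spread function in regression (Schmidt-Hieber and Zamolodtchikov, 2024).

## C Properties of the Surveys and the Menu

In this appendix the context is fixed and omitted, and $\epsilon\in(0,1]$. Let
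$$g_a(w)=\langle w,\mu(a)\rangle,\qquad\varphi(w)=\max_{a\in\mathcal A}g_a(w).$$
A minimum is at most a weighted average, so
$$\Delta(a)\le\varphi(w)-g_a(w)\quad\text{for all }w\in W.\tag{2}$$
An answer $(a,y)$ to a query $w$ is *$\epsilon$-valid* if
$$g_a(w)\ge\varphi(w)-\epsilon\quad\text{and}\quad|\langle w',y\rangle-g_a(w')|\le\epsilon\ \text{ for all }w'\in W.$$

**Lemma 1 (Surveys).** If all answers are $\epsilon$-valid, the surveys end after at most $K\epsilon^{-(q-1)/2}$ queries. Afterwards, $\psi\ge\varphi-(q+5)\epsilon$ on $\Sigma$.

*Proof.* Fix $V\in\mathcal V$ and work in its coordinates. Each $g_a$ is affine and takes values in $[0,1]$ on the unit ball, so $|\nabla g_a|\le1$.

*Number of queries.* Let $v$ and $v'$ be productive queries, made in this order, with answers $(a,y)$ and $(a',y')$. Then
$$g_{a'}(v')\ge\langle v',y'\rangle-\epsilon>\langle v',y\rangle+3\epsilon\ge g_a(v')+2\epsilon,\qquad g_a(v)\ge g_{a'}(v)-\epsilon.$$
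Adding these gives $(\nabla g_{a'}-\nabla g_a)\cdot(v'-v)>\epsilon$. Since $|s+s'|^2\ge4\,s\cdot s'$, the points $v+\nabla g_a$ and $v'+\nabla g_{a'}$ are more than $2\sqrt\epsilon$ apart.

These points lie in a ball of radius $k+1$, so at most $(1+(k+1)/\sqrt\epsilon)^k$ queries are productive. There is also one initial query and one unproductive query per grid point. The total for $V$ is at most $3(2k+5)^k\epsilon^{-k/2}$, where $k\le q-1$.

*Accuracy.* Fix $w\in V$ and an arm $b$ with $g_b(w)=\varphi(w)$. Choose a grid point $z$ with $|w+\nabla g_b-z|^2\le k\epsilon$. Let $v$ be the last query made for $z$, and let $\psi_0\le\psi$ be the envelope just before it. That query is valid and unproductive, so
$$g_b(v)\le\varphi(v)\le\psi_0(v)+6\epsilon.$$
By the choice of $v$,
$$g_b(v)+\tfrac12|v-z|^2\le\psi_0(w)+\tfrac12|w-z|^2+6\epsilon.$$
The function $s\mapsto g_b(s)+\frac12|s-z|^2$ equals $\frac12|s+\nabla g_b-z|^2$ plus a constant. Its value at $w$ therefore exceeds its value at $v$ by at most $k\epsilon/2$. Hence $\varphi(w)\le\psi_0(w)+(6+k/2)\epsilon$. ∎

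**Lemma 2 (Enclosure).** If all answers are $\epsilon$-valid, the menu (1) satisfies $\ell(S)\le\bar\epsilon:=(q+6)\epsilon$.

*Proof.* Concavity, validity and Lemma 1 give
$$g_a(w)\ge\psi(w)-\epsilon\ge\varphi(w)-\bar\epsilon\qquad(w\in\Sigma,\ a\in F(w)).\tag{3}$$

**Step 1: every arm of $S$ has a small gap.** By (2) and (3), $\Delta\le\bar\epsilon$ on $S^0$. Let $a\in S$ have $\Delta(a)>0$, and let $b$ attain the maximum defining $\Delta(a)$. The ray from $a$ in direction $a-b$ meets $S^0$ at some $a'$, so $a$ lies on the segment $[b,a']$.

Since $f_i(b)>f_i(a)$, concavity gives $f_i(a')\le f_i(a)$ for every $i$. Thus $\Delta(a)\le\Delta(a')\le\bar\epsilon$.

It remains to fix $b\in\mathcal A$ and find a point of $S$ in all of the compact convex sets
$$U_i=\{a\in\mathcal A:f_i(a)\ge f_i(b)-\bar\epsilon\},\qquad i\in[N].$$

**Step 2: coverage when $D\ge M$.** Consider $\langle w,\sum_j\theta_jy^j-\mu(b)\rangle$, minimized over $w\in W$ and maximized over probability vectors $\theta$. Let $(w,\theta)$ be a saddle point. Then $\theta$ is supported on indices attaining $\psi(w)$, so $a=\sum_j\theta_ja^j$ lies in $F(w)$.

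The value of the game is $\psi(w)-g_b(w)\ge-(q+5)\epsilon$. Therefore, for every $i$,
$$f_i(a)\ge\sum_j\theta_j\langle w_i,y^j\rangle-\epsilon\ge f_i(b)-\bar\epsilon.$$

**Step 3: coverage when $D<M$.** Suppose that $S^0$ misses $\bigcap_iU_i$, since otherwise we are done. We show that then $b\in S$, which suffices.

Let $\mathbb S$ be the unit sphere of $\mathbb R^D$. For $u\in\mathbb S$, let $R_u=b+[0,\infty)u$. The sets
$$O_i=\{u\in\mathbb S:\ R_u\cap S^0\cap U_i=\emptyset\}$$
are open, because $S^0\cap U_i$ is compact.

They also cover $\mathbb S$. If $R_u$ misses $S^0$, then $u$ lies in all of them. Otherwise, the first point of $R_u$ in $S^0$ lies outside some $U_i$. As $U_i$ is convex and contains $b$, all later points of $R_u$ lie outside $U_i$ too, so $u\in O_i$.

Triangulate $\mathbb S$ so finely that the star of each vertex lies in some $O_i$, and label the vertex by such an $i$. Let $\theta_i(u)$ be the total barycentric weight that $u$ gives to vertices labelled $i$. The $\theta_i$ are continuous and sum to one, and $\theta_i(u)>0$ implies $u\in O_i$.

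A simplex of $\mathbb S$ has at most $D$ vertices. Hence
$$w(u):=\sum_i\theta_i(u)w_i\in\Sigma.$$

Put $G(u)=F(w(u))-b$. We claim that
$$G(u)\cap[0,\infty)u=\emptyset\qquad(u\in\mathbb S).\tag{4}$$
Indeed, a point $a\in F(w(u))\cap R_u$ belongs to $S^0$, so it lies outside every $U_i$ with $\theta_i(u)>0$. Then $g_a(w(u))<g_b(w(u))-\bar\epsilon$, contrary to (3).

Now suppose that some ray $R_v$ misses $S^0$. Extend $G$ to the closed unit ball $\mathbb B$ by
$$G(su)=s\,G(u)-(1-s)v,\qquad s\in[0,1],\ u\in\mathbb S.$$
No value of $G$ contains $0$, because $G(0)=\{-v\}$ and $G(u)$ misses $[0,\infty)v$ for $u\in\mathbb S$. The values are nonempty, compact and convex, and they lie in some closed ball $\mathbb B'$. The graph is closed, because $F(w')\subseteq F(w)$ for all $w'$ near $w$.

Apply Fact 2 on $\mathbb B\times\mathbb B'$ to the map
$$(z,p)\mapsto\Big(\operatorname*{argmax}_{z'\in\mathbb B}\ p\cdot z'\Big)\times G(z).$$
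At a fixed point we have $p\in G(z)$, so $p\ne0$ and $z=p/|p|$. This contradicts (4). Hence every ray from $b$ meets $S^0$, and $b\in S$. ∎

## D Proof of Theorem 1(a)

Schedules have fixed lengths. The contexts and $U$ therefore determine the bin, block and position of every round. We condition on the contexts and $U$ in Lemmas 3 and 4.

In each bin meeting $\mathcal X$, fix a reference context $x_{\mathcal B}$. Assumption 2 implies that $\Delta_x(a)$ and $\ell_x(S)$ change by at most $2h^\beta$ within a bin of side $h$. A bin of side $h<1$ is used only if $3n_{2h}\le T$. Every bin that is used thus satisfies
$$h^{-2\beta}\le3T,\quad\text{and so}\quad T^{-3}\le h^\beta.\tag{5}$$

**Lemma 3 (One query).** For a suitable $L=D^2\operatorname{polylog}(TDN)$, the following hold conditionally on the history before a block with query $w$, in a bin of side $h$. Here $g_a$ and $\varphi$ refer to $x_{\mathcal B}$.

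(i) The answer is $Lh^\beta$-valid with probability at least $1-23T^{-4}$.

(ii) Every round $t$ of the block satisfies
$$\mathbb E\big[(\varphi(w)-g_{a_t}(w))\mathbf 1\{t\text{ is not idle}\}\big]\le43Lh^\beta.$$

*Proof.* If the horizon interrupts the block, continue it fictitiously with the context $x_{\mathcal B}$. Let $n=n_h\ge h^{-2\beta}/2$. The function $\lambda(a)=\frac12-g_a(w)/(4H)$ is convex and takes values in $[\frac14,\frac12]$.

*An ideal run.* Suppose that the scalar algorithm receives Bernoulli losses with mean exactly $\lambda(a)$. The noise is at most $3/4$ in absolute value and $\exp(9/16)<2$, so Fact 1 applies. Let $\delta_s\in[0,1]$ be the value of $\varphi(w)-g_a(w)$ at the $s$-th arm of the run. By (5), we can choose $L$ so that
$$\mathbb P_{\rm ideal}\Big(\frac1n\sum_{s=1}^n\delta_s>Lh^\beta\Big)\le T^{-4}.\tag{6}$$

*Comparison with the actual run.* Fix the delay. Clipping changes the conditional mean of $\langle w,r_t\rangle$ by at most
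$$\int_{H-1}^\infty2\exp(-s^2/2)\,ds\le T^{-4}\le h^\beta.$$
Condition on the scalar algorithm's random seed and its earlier losses. The next loss is then Bernoulli, with a mean that lies in $[\frac14,\frac34]$ and is within $\theta=h^\beta/(2H)$ of $\lambda(a_t)$.

Consider the log-likelihood ratio of the actual loss sequence to the ideal one. Its increments lie in $[-4\theta,4\theta]$. Under the actual law, their conditional means are at most $16\theta^2/3$. Since $n\theta^2\le1/(4H^2)$, these means sum to at most $1$. By the Azuma–Hoeffding inequality, the log-likelihood ratio exceeds $3$ with probability at most
$$\exp\big(-1/(8n\theta^2)\big)\le\exp(-H^2/2)\le T^{-4}.$$
As $\exp(3)<21$, every $[0,1]$-valued function $Z$ of the seed and the losses satisfies
$$\mathbb EZ\le21\,\mathbb E_{\rm ideal}Z+T^{-4}.\tag{7}$$

*Part (i).* By (6), (7) and Jensen's inequality, the average arm $a$ has $g_a(w)\ge\varphi(w)-Lh^\beta$, except with probability $22T^{-4}$. By sub-Gaussian concentration, except with probability $T^{-4}$,
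$$\max_i|\langle w_i,y\rangle-g_a(w_i)|\le h^\beta+\sqrt{2\log(2NT^4)/n}.$$
This is at most $Lh^\beta$ after enlarging $L$, and the bound extends to $W$ by convexity.

*Part (ii).* Let $t$ be one of the first $2n$ rounds of the block. For each $s$, at most one of the $n$ equally likely delays makes $t$ the $s$-th round of the run. The ideal law does not depend on the delay. By (6) and (7), the expectation in (ii) is at most
$$\frac1n\sum_{s=1}^n\big(21\,\mathbb E_{\rm ideal}\delta_s+T^{-4}\big)\le21Lh^\beta+22T^{-4}.$$
For the last $n$ rounds it is at most $Lh^\beta+22T^{-4}$. Now use (5). ∎

Let $h_t$ be the side of the leaf used in round $t$.

**Lemma 4 (One round).** For an absolute constant $C_0$,
$$\mathbb E[\ell_{X_t}(S_t)\mid U,X_1,\dots,X_T]\le C_0\,qL\,h_t^\beta.$$

*Proof.* Write $h=h_t$. Losses are at most $1$, so we may assume that $L(2h)^\beta<1$. In particular, the leaf has a parent.

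By Lemma 3(i), the parent's answers, of which there are at most $T$, are all $\epsilon_{2h}$-valid except with probability $23T^{-3}$. On that event its surveys end within $J_{2h}$ blocks, by Lemma 1. Lemma 2 then gives
$$\ell_{X_t}(S_{\mathcal B})\le(q+6)L(2h)^\beta+2(2h)^\beta.$$

Adding an arm to a menu cannot worsen its coverage. Hence
$$\ell_{X_t}(S_t)\le\ell_{X_t}(S_{\mathcal B})+\Delta_{X_t}(a_t)\mathbf 1\{t\text{ is not idle}\}.$$
By (2) and Lemma 3(ii), the last term has mean at most $(43L+2)h^\beta$. The failure probability is absorbed using (5). ∎

**Lemma 5 (Size of the leaf).** For $t=t_p+u$ with $1\le u\le\tau$, and a constant $C_1$ depending only on $\beta$,
$$\mathbb E[h_t^\beta\mid X_t=x]\le C_1\,d\log T\cdot(K\tau/u)^{1/\kappa}\,\omega(x).$$

*Proof.* A bin of side $h$ handles at most $6Kh^{-\beta\kappa}$ rounds. Together with its ancestors it handles at most $K'h^{-\beta\kappa}$ rounds, where $K'=6K/(1-4^{-\beta})$. Put
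$$s_0=\omega(x)^{1/\beta},\qquad s=s_0\,(8K'\tau/u)^{1/(\beta\kappa)}.$$
If $s\ge1$, then $h_t\le s$ and we are done. Assume that $s<1$.

The expected number of earlier contexts in $B(x,s_0)$ is at least
$$\frac u\tau\,\nu(B(x,s_0))-1\ \ge\ 8K's^{-\beta\kappa}-1\ \ge\ 4K's^{-\beta\kappa}.$$
By a Chernoff bound, their number is at least $2K's^{-\beta\kappa}$, except with probability at most $\exp(-s^{-\beta\kappa})\le s^\beta$.

When there are that many, no leaf of side $h\ge s$ can contain $B(x,s_0)$. Such a leaf and its ancestors would have handled all these contexts. On the other hand, the shifted grid of side $h$ cuts $B(x,s_0)$ with probability at most $2ds_0/h$. Summing over dyadic sides gives
$$\mathbb E[h_t^\beta\mid X_t=x]\le2s^\beta+\sum_{s\le h\le1}h^\beta\,\frac{2ds}{h}\le s^\beta\Big(2+2d\big(1+\log_2\tfrac1s\big)\Big).$$
Finally, $s\ge s_0\ge T^{-1/(\beta\kappa)}$. ∎

*Proof of Theorem 1(a).* Since $\kappa\ge2$, we have $\sum_{u=1}^\tau(\tau/u)^{1/\kappa}\le2\tau$. Lemmas 4 and 5 give
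$$\mathcal R(T)\le2C_0C_1\,d\,qL\,K^{1/\kappa}\log T\cdot\tau\int\omega\,dQ.$$
Here $q\le D$ and $K^{1/\kappa}\le50D^2|\mathcal V|^{1/\kappa}$. If $D\ge M$, then $|\mathcal V|=1$. Otherwise $|\mathcal V|^{1/\kappa}\le N^{2D/(D+3)}\le N^2$. ∎

## E Proof of Theorem 1(b)

Fix $\epsilon\in(0,1)$ and let $h=\epsilon^{1/\beta}$. We prove that
$$\mathcal R^*(T)\ge c\,\tau\,\epsilon\,Q(\omega>\epsilon).\tag{8}$$
This suffices. Indeed, $Q(\omega>\epsilon_0)=1$ for $\epsilon_0=\frac12T^{-1/\kappa}$, and so
$$\int\omega\,dQ=\int_0^1Q(\omega>\epsilon)\,d\epsilon\le\big(1+\log\tfrac1{\epsilon_0}\big)\sup_\epsilon\,\epsilon\,Q(\omega>\epsilon).$$

**Contexts.** Partition $\mathbb R^d$ into cubes of side $h/2$, and write $3\mathcal B$ for the concentric triple of a cube $\mathcal B$. If $\mathcal B$ contains a point $x$ with $\omega(x)>\epsilon$, then $3\mathcal B\subseteq B(x,h)$, so $\nu(3\mathcal B)<\epsilon^{-\kappa}$.

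Split these cubes into $3^d$ classes according to their indices modulo $3$. Keep a class whose total $Q$-mass is at least $3^{-d}Q(\omega>\epsilon)$. Its tripled cubes are disjoint. For each kept cube, let
$$\chi_{\mathcal B}(x)=\big(1-2\operatorname{dist}_\infty(x,\mathcal B)/h\big)_+.$$

**Arms.** After an affine change of coordinates, $[-1,1]^D\subseteq\mathcal A\subseteq[-R,R]^D$ for some $R$. Write $a=(u,z)$, with $u\in\mathbb R^{q-1}$ and $z\in\mathbb R^{D-q+1}$. Choose $J\ge\epsilon^{-(q-1)/2}$ points $u_j\in[-1,1]^{q-1}$ at mutual distances at least $2\sqrt\epsilon$.

Let $\zeta$ be smooth, supported in the open unit ball of $\mathbb R^D$, and equal to $z_1$ on the ball of radius $\frac12$. Fix $c_1\in(0,1)$ with $c_1\|\nabla^2\zeta\|\le1$ everywhere. For signs $\sigma_{\mathcal B,j}=\pm1$, define
$$g(x,a)=-|a|^2+c_1\epsilon\sum_{\mathcal B,j}\sigma_{\mathcal B,j}\,\chi_{\mathcal B}(x)\,\zeta\Big(\frac{a-(u_j,0)}{\sqrt\epsilon}\Big).$$
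At most one summand is nonzero at any point. The Hessian in $a$ lies between $-3\,\mathrm{Id}$ and $-\mathrm{Id}$. On $[-R,R]^D$, the function $g(x,\cdot)$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $x$, $\sigma$ and $\epsilon$.

**Rewards.** Let $E=\{y:\sum_i\langle w_i,y\rangle=0\}$, which has dimension $M-1$. The $w_i$ span $\mathbb R^M$ because $\mathcal C$ is pointed. Hence $\max_i\langle w_i,y\rangle>0$ for every nonzero $y\in E$. By compactness and scaling, there is a linear map $\Phi:\mathbb R^{q-1}\to E$ with
$$\max_i\langle w_i,\Phi u\rangle\ge(\Lambda+1)|u|.\tag{9}$$
Set
$$\mu(x,a)=\tfrac12\mathbf e+c_0\big(\Phi u+g(x,a)\,\mathbf e\big),\qquad\eta_t=\xi_t\mathbf e,$$
with independent standard Gaussians $\xi_t$.

For a small constant $c_0$, each $f_i$ is concave in $a$ and takes values in $[\frac14,\frac34]$. Moreover,
$$|g(x,a)-g(x',a)|\le4\|\zeta\|_\infty\,\epsilon\min\{1,\|x-x'\|_\infty/h\}\le4\|\zeta\|_\infty\|x-x'\|_\infty^\beta.$$
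So the instance lies in $\Gamma$ when $c_0$ is small.

**No menu suits two neighbouring instances.** Fix $\mathcal B$, $j$ and $x\in\mathcal B$. Superscripts $\pm$ denote two instances that differ only in $\sigma_{\mathcal B,j}=\pm1$.

The function $z\mapsto g^\pm(x,(u_j,z))$ is $1$-strongly concave. Its gradient vanishes at $z^\pm=(\pm c_1\sqrt\epsilon/2,0,\dots,0)$. Let $b^\pm=(u_j,z^\pm)\in\mathcal A$. For every arm $a=(u,z)$,
$$g^\pm(x,b^\pm)-g^\pm(x,a)\ge\tfrac12|z-z^\pm|^2-\Lambda|u-u_j|.$$
With (9) and $\Lambda'=\Lambda+\max_i|\Phi^\top w_i|$, this gives
$$\max_i\,[f_i^+(x,b^+)-f_i^+(x,a)]\ge c_0\big(\tfrac12|z-z^+|^2+|u-u_j|\big),\tag{10}$$
$$\Delta_x^-(a)\ge c_0\big(\tfrac12|z-z^-|^2-\Lambda'|u-u_j|\big).\tag{11}$$

Choose $\theta\in(0,c_1^2/8]$ with $(1+\Lambda')\theta\le c_1^2/8$. Suppose that $\ell_x^+(S)\le c_0\theta\epsilon$. By (10), $S$ contains an arm with
$$|u-u_j|\le\theta\epsilon,\qquad|z-z^+|\le\sqrt{2\theta\epsilon}\le c_1\sqrt\epsilon/2.$$
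For this arm $|z-z^-|\ge c_1\sqrt\epsilon/2$, so (11) gives $\ell_x^-(S)\ge c_0\theta\epsilon$. Therefore every menu satisfies
$$\ell_x^+(S)+\ell_x^-(S)\ge c_0\theta\epsilon.$$

**Information.** Flipping $\sigma_{\mathcal B,j}$ moves the mean by a multiple of $\mathbf e$, with coefficient at most $2c_0\|\zeta\|_\infty\epsilon$ in absolute value. It does so only when $X_s\in3\mathcal B$ and $|a_s-(u_j,0)|<\sqrt\epsilon$. For different $j$ these events are disjoint. By the chain rule, the laws of the history before any round satisfy
$$\frac1J\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le\frac{2c_0^2\|\zeta\|_\infty^2\,\epsilon^2\,\nu(3\mathcal B)}{J}\le2c_0^2\|\zeta\|_\infty^2.$$
This is at most $\frac12$ for small $c_0$.

Fix $t>t_p$, a context $x\in\mathcal B$ and the signs of all other cubes. The context $X_t$ is independent of the history, so Fact 3 applies to the menu offered when $X_t=x$. Its loss, averaged over the signs, is at least $c_0\theta\epsilon/4$. Integrating over $x\sim Q$ and summing over $t$ proves (8). The argument never uses $a_t\in S_t$. ∎

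## F Proof of Theorem 2

Let $h=\epsilon^{1/\beta}$. Markov's inequality gives
$$Q(\omega>\epsilon)\le\epsilon^{-\kappa}\int\frac{dQ(x)}{\nu(B(x,h))}\le\epsilon^{-\kappa}\min\Big\{\frac{\rho_h(P,Q)}{t_p},\frac{\rho_h(Q,Q)}{\tau}\Big\}.$$
For $A>0$ and $s\ge2$, we have $\int_0^1\min\{1,A\epsilon^{-s}\}\,d\epsilon\le2A^{1/s}$. Applying this with $s=\kappa+\gamma/\beta$ and $s=\kappa+\gamma'/\beta$ gives $\int\omega\,dQ=O(\epsilon_*)$, where $\epsilon_*$ is the minimum in the theorem. Theorem 1(a) yields the upper bound.

For the lower bound, let $Q$ be uniform on a $\gamma'$-dimensional face of $\mathcal X$. If $\gamma=\gamma'$, take $P=Q$. Otherwise, for each $j\ge0$, let $P$ put mass $(1-2^{\gamma'-\gamma})2^{-j\gamma}$ at the center of each dyadic cube of side $2^{-j}$ in that face. Every ball of radius $h\le1$ centered on the face has $P$-mass $\Omega(h^\gamma)$ and $Q$-mass $\Theta(h^{\gamma'})$. So the hypotheses hold.

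We claim that $P(B(x,h))=O(h^\gamma)$ with $Q$-probability at least $\frac12$. This is clear if $P=Q$. Otherwise, for $x\sim Q$, the ball contains a center with $2^{-j}>16h$ with probability at most
$$\sum_{2^{-j}>16h}(2h\,2^j)^{\gamma'}\le\tfrac14.$$
The remaining centers have total mass $O(h^{\gamma-\gamma'})$, so their expected contribution to the ball is $O(h^\gamma)$. Markov's inequality proves the claim.

Take $\epsilon=c'\epsilon_*$ with $c'$ small. Then $\epsilon^\kappa\nu(B(x,\epsilon^{1/\beta}))<1$ with $Q$-probability at least $\frac12$. Now apply (8). ∎

## G Proof of Theorem 3

Use the construction of Appendix E with a single context, with $u=a\in\mathbb R^D$ and no $z$, and with a smooth bump satisfying $\zeta(0)=1$. A map $\Phi:\mathbb R^D\to E$ satisfying (9) exists because $D\le M-1$. There are now $J\ge\epsilon^{-D/2}$ signs.

For two instances that differ only in sign $j$, (9) gives
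$$\max_i\,[f_i^+(u_j)-f_i^-(a)]\ge c_0\big(|a-u_j|+2c_1\epsilon\big)\quad\text{for all }a\in\mathcal A.$$
Thus $I(\mu^-(\mathcal A),\mu^+(\mathcal A))\ge2c_0c_1\epsilon$. The indicator $I$ satisfies the triangle inequality. So the errors of any $\hat Y$ on the two instances sum to at least $2c_0c_1\epsilon$.

With $\epsilon=T^{-2/(D+4)}$, the average divergence is at most $2c_0^2\|\zeta\|_\infty^2\epsilon^2T/J\le\frac12$ for small $c_0$. Fact 3 completes the proof. ∎

## H Proof of Theorem 4

Let $m=\lceil T^{1/(D+1)}\rceil$ and $\epsilon=1/(2m)$. Let $u_1,\dots,u_M$ be the centers of the cubes of side $1/m$ that tile $[0,1]^{D-1}$. For $\sigma\in\{0,1\}^M$ and $a=(u,z)\in[0,1]^{D-1}\times[0,1]$, define
$$f_j(u,z)=1-\tfrac12\max\{\|u-u_j\|_\infty,\ \sigma_j\epsilon(1-z)\}-\tfrac14\epsilon z.$$
These functions are concave with values in $[0,1]$. The noise has independent standard Gaussian coordinates.

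Suppose that $\sigma_j=1$ and $\ell(S)\le\epsilon/16$. Then some $(u,z)\in S$ has $f_j(u,z)\ge f_j(u_j,1)-\epsilon/16$. Equivalently,
$$\max\{\|u-u_j\|_\infty,\ \epsilon(1-z)\}-\tfrac12\epsilon(1-z)\le\epsilon/8.$$
This forces $z\ge\frac34$ and $\|u-u_j\|_\infty\le\epsilon/4$. In particular, $\|u-u_i\|_\infty>\epsilon$ for all $i\ne j$.

Now change $\sigma_j$ to $0$. Moving from $(u,z)$ to $(u,0)$ raises every objective by $\epsilon z/4\ge3\epsilon/16$. So the losses of any menu on the two instances sum to at least $\epsilon/16$.

Flipping $\sigma_j$ changes only $f_j$, by at most $\epsilon/2$, and only where $\|u-u_j\|_\infty<\epsilon$. These regions are disjoint. The average divergence is therefore at most
$$\frac{\epsilon^2T}{8M}=\frac{T}{32\,m^{D+1}}\le\frac12.$$
Applying Fact 3 in each round gives $\mathcal R^*(T)\ge T\epsilon/64\ge T^{D/(D+1)}/256$. ∎
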